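# A Zero-or-Quarter Law for Posterior Sampling with Deterministic Schedules

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the best Bayes regret exponent that posterior sampling can reach in a continuing MDP when its resampling times are fixed in advance. For finite MDPs with a smooth scalar parameter, a regular prior and a generic loss, this exponent is either $0$ or exactly $1/4$. It is $1/4$ precisely when some but not all optimal policies stop producing information and the differential value function jumps as the parameter varies. On every such problem, episodes of length $k^{1/3}$ give regret $O(T^{1/4}\log T)$, and no deterministic schedule has a smaller exponent. Linearly growing episodes give $T^{1/2+o(1)}$, and doubling episodes give $T^{1-o(1)}$. A schedule that reads one bit of each sample always has regret $O(\log^3T)$. Finally, we give a four-state recommendation problem on which the $T^{1/4}$ barrier also holds for schedules tuned to the horizon.

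## 1 Introduction

Posterior sampling for reinforcement learning (PSRL) draws a model from the posterior and follows its optimal policy for one episode [Strens, 2000; Osband et al., 2013]. When the environment never resets, the designer must decide how long an episode lasts. The simplest choice is a list of resampling times written down before any data arrive. This paper asks how good the best such list can be.

Theocharous et al. [2017] proposed DS-PSRL, in which episode lengths double. For dynamics that are Lipschitz in a scalar parameter, they proved $\widetilde O(\sqrt T)$ Bayes regret. They assume that the posterior variance after $t$ steps is $\widetilde O(1/t)$, which is a condition on the data that the algorithm itself collects. Xu et al. [2024] remark that without such assumptions the bound becomes linear.

Other schedules need no concentration assumption. Ouyang et al. [2017] obtain $\widetilde O(\sqrt T)$ regret in tabular MDPs with episodes that depend on visit counts. Xu et al. [2024] obtain this rate by resampling at independent random times. The closest result is that of Tang et al. [2023], who analyze general deterministic schedules. Their bound balances the number of episodes against the longest episode, and it gives $\widetilde O(\sqrt T)$ when episode $k$ has length $k$.

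These guarantees hold uniformly over large classes of priors, where $\sqrt T$ is unavoidable. A fixed smooth prior allows much better rates: in bandits the optimal Bayes regret has order $\log^2T$ [Lai, 1987]. Logarithmic frequentist bounds are also known for PSRL when it can resample at a state that is recurrent under every policy [Gopalan and Mannor, 2015]. None of these results shows whether a deterministic schedule can improve on $\sqrt T$ without such a state, or by how much.

We answer this question problem by problem. The answer depends on two familiar obstacles. One is incomplete learning, where an agent settles on a policy that teaches it nothing [Rothschild, 1974]; Gimelfarb and Kim [2023] give conditions under which Thompson sampling tolerates uninformative actions. The other is the cost of switching [Agrawal et al., 1988]. With $K$ draws in $T$ steps, we show that the first costs about $T/K$ and the second about $K/\sqrt T$. A suitable schedule removes either obstacle alone. Together they force regret $T^{1/4}$. To our knowledge, both this lower bound and the matching upper bound are new.

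Sections 2 and 3 give the model and the main results. Section 4 reduces the main theorem to five lemmas, and Section 5 treats sequential recommendations. The appendices contain the remaining proofs.

## 2 Problem Formulation

The MDP has a finite state space $\mathcal X$ of size $S$, a finite action space $\mathcal A$, a known loss $\ell(x,a)$ and a fixed initial state $x_1$. Its transition probabilities are $P(y|x,a,\theta_*)$. The parameter $\theta_*$ lies in a compact interval $\Theta$, and its prior density is bounded above and away from zero.

The optimal average loss $J(\theta)$ and the differential value function $h_\theta$, normalized by $h_\theta(x_1)=0$, solve the Bellman equation $\min_a\delta_\theta(x,a)=0$ for all $x$. Here

$$\delta_\theta(x,a)=\ell(x,a)+\sum_yP(y|x,a,\theta)h_\theta(y)-h_\theta(x)-J(\theta)$$

is the *gap* of action $a$ in state $x$. The optimal policy $\pi_\theta$ takes an action with zero gap in each state. Define the Bayes regret and the cumulative gap by

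$$R_T=\mathbb E\sum_{t=1}^T\big(\ell(x_t,a_t)-J(\theta_*)\big),\qquad G_T=\mathbb E\sum_{t=1}^T\delta_{\theta_*}(x_t,a_t).$$

Under the assumptions below $h_\theta$ is bounded, so telescoping gives $R_T=G_T+O(1)$.

Let $\mathcal F_t$ contain $x_t$ and all earlier states, actions and draws. Let $P_t$ be the posterior given $\mathcal F_t$, with density $f_t$. We write $\mathbb P_\theta$ for probability given $\theta_*=\theta$. The following standard fact is immediate from the definition of a posterior draw.

**Lemma 1** (Posterior Sampling). *If $\widetilde\theta$ is drawn from $P_t$ at time $t$, then given $\mathcal F_t$ the variables $\theta_*$ and $\widetilde\theta$ are independent and identically distributed.*

Positive constants $c,C$ may change from line to line. They may depend on the problem and the schedule, but not on $T$, which is taken large.

## 3 The Best Deterministic Schedule

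A *deterministic schedule* is an infinite sequence $1=t_1<t_2<\cdots$. At time $t_k$ the algorithm draws $\widetilde\theta_k\sim P_{t_k}$, and it follows $\pi_{\widetilde\theta_k}$ for $L_k=t_{k+1}-t_k$ steps. Let $K_T$ be the number of draws up to time $T$. DS-PSRL is the doubling schedule $L_k=2^{k-1}$.

We make two assumptions, both about the model alone.

**Assumption A1** (Smooth Dynamics). *Each function $\theta\mapsto P(y|x,a,\theta)$ is either constant, or positive and real analytic on $\Theta$ with $(\log P)''<0$.*

We call transitions of the second kind *informative*. A1 implies Lipschitz dynamics. It holds for the mixtures $(1-\theta)P^0+\theta P^1$ of any two kernels with the same support. An example is RiverSwim with an unknown failure probability bounded away from $0$ and $1$.

A policy $\pi$ is *unichain* if it has a single recurrent class, denoted $Z(\pi)$. Under A1 this class does not depend on $\theta$.

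**Assumption A2** (No Persistent Ties). *For all but finitely many $\theta$, the Bellman equation has a solution with a unique minimizing action in each state, and these actions form a unichain policy.*

A unichain policy $\pi$ is *blind* if it makes no informative transition inside $Z(\pi)$.

**Lemma 2** (Structure). *Under A1, if the MDP is weakly communicating, then A2 holds for Lebesgue-almost every loss function. Under A1 and A2 the following hold.*

1. *Removing a finite set $B$ splits $\Theta$ into open intervals, called pieces. On each piece $h_\theta$ is unique and $\pi_\theta$ is a fixed unichain policy. The restrictions of $J$ and $h_\theta$ to a piece extend analytically to $\Theta$.*
2. *All blind optimal policies have the same recurrent class $Z_0$, take the same actions there, and have the same constant average loss $J_0$. On a piece whose policy is not blind, $J(\theta)<J_0$.*

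Two indicators now describe the problem:

- $\beta=1$ if some but not all pieces have a blind policy, and $\beta=0$ otherwise.
- $\chi=1$ if the left and right limits of $h_\theta$ differ at some point, and $\chi=0$ otherwise.

The *regret exponent* of a schedule is $\limsup_T\log\max(R_T,1)/\log T$.

**Theorem 1.** *Under A1 and A2, the smallest regret exponent of a deterministic schedule is $\beta\chi/4$. More precisely:*

**(a)** *If $\beta=\chi=1$, every deterministic schedule has exponent at least $1/4$, and $L_k=\lceil k^{1/3}\rceil$ gives $R_T=O(T^{1/4}\log T)$.*

**(b)** *If $\beta=0$, the doubling schedule gives $R_T=O(\log^3T)$. If $\chi=0$, so does $L_k=S$.*

**(c)** *For $0<\kappa<1$ let $L_k=\lceil k^{1/\kappa-1}\rceil$, and for $\kappa=0$ use doubling, so that $K_T=T^{\kappa+o(1)}$. Then*

$$\max(R_T,1)=T^{\max\{\beta(1-\kappa),\ \chi(\kappa-1/2)\}+o(1)}.$$

Thus, on every problem with $\beta=1$, the schedule $L_k=k$ has exponent exactly $1/2$ and DS-PSRL has exponent $1$. The concentration assumption of Theocharous et al. [2017] must therefore fail on all these problems. It does not follow from finiteness of the MDP, as their discussion suggests.

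The next result shows that the exponent $1/4$ comes entirely from fixing the schedule in advance.

**Theorem 2.** *Under A1 and A2, let an episode last $S$ steps if its policy is blind, and $2^{j-1}S$ steps if it is the $j$th episode whose policy is not blind. Then $R_T=O(\log^3T)$.*

## 4 Sketch of Analysis

Let $\Lambda_t$ be the log-likelihood of the transitions observed before time $t$. Let $n_t$ count the informative ones, and put $N_t=n_t+1$. The first lemma compares the posterior with a Gaussian of variance $1/N_t$.

**Lemma 3.** *Fix any control rule, $\theta\in\Theta$ and $z\ge1$. With $\mathbb P_\theta$-probability at least $1-Ce^{-cz^2}\log T$,*

$$|\Lambda_t'(\theta)|\le z\sqrt{n_t}\tag{1}$$

*holds for all $t\le T$. Whenever (1) holds and $\theta+v\in\Theta$,*

$$\sqrt{N_t}\,e^{-Cz^2-CN_tv^2}\le f_t(\theta+v)\le\sqrt{N_t}\,e^{Cz^2-cN_tv^2}.$$

The posterior need not concentrate, because a blind policy freezes it. However, the true and sampled parameters are exchangeable. A blind episode played by mistake is therefore as likely as an informative episode played in place of a blind one. This gives the upper bound.

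**Lemma 4.** *Suppose that $L_k$ is nondecreasing, eventually at least $S$, and $O(t_k)$. Then*

$$G_T\le C\log^3T+C\log T\Big(\beta L_{K_T}+\chi\sum_{k\le K_T}t_k^{-1/2}\Big).$$

With prior probability of order $T^{-1/2}$, the parameter is too close to a jump of $h_\theta$ for the data to tell on which side it lies. The draws then keep moving the agent between two recurrent classes.

**Lemma 5.** *If $\chi=1$, every deterministic schedule satisfies $G_T\ge K_T/(\sqrt T\log^CT)-C$.*

The last two lemmas concern schedules with few draws. Such a schedule has an early episode of length polylogarithmic in $T$. With probability $T^{-o(1)}$, this episode leaves the informative policies with posterior mass slightly below $1/K_T$. They are then never drawn again before time $T$.

**Lemma 6.** *If $\beta=1$ and the regret exponent is below $1$, there is a $D$ such that $t_{k+1}\le t_k^D$ for all large $k$.*

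**Lemma 7.** *Let $\beta=1$ and $0<\kappa<1$. Suppose that $t_{k+1}\le t_k^D$ for all large $k$ and that $K_t\le t^\kappa$ for all large $t$. Then $G_T\ge T^{1-\kappa-o(1)}$.*

**Proof of Theorem 1.** For (a), suppose that a schedule has exponent below $1/4$. Lemma 5 gives $K_T\le T^{3/4}$ for all large $T$. Lemmas 6 and 7 then give $G_T\ge T^{1/4-o(1)}$, a contradiction.

If $L_k=\lceil k^{1/3}\rceil$, then $t_k\asymp k^{4/3}$ and $K_T\asymp T^{3/4}$. Both terms in the bracket of Lemma 4 are $O(T^{1/4})$, which completes (a). Part (b) follows directly from Lemma 4.

For the schedules in (c), we have $L_{K_T}=O(T^{1-\kappa})$ and

$$\sum_{k\le K_T}t_k^{-1/2}=O\big(T^{\max(\kappa-1/2,\,0)}\log T\big).$$

Lemma 4 gives the upper bound. The lower bound follows from Lemma 5 and from Lemma 7 applied with every $\kappa'\in(\kappa,1)$. ∎

## 5 Application to Sequential Recommendations

**Always recommending.** In the model studied by Theocharous et al. [2017], a recommended item with passive probability $p\in(0,1)$ is chosen with probability $p^{1/\theta}$. The other items share the remaining mass in fixed proportions. Let the state be a fixed number of recent items, and let $\theta$ range over a compact subinterval of $[1,\infty)$.

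Reparametrize by $1/\theta=\eta+\epsilon\eta^2$ with $\eta>0$, which does not change the algorithm. For small $\epsilon>0$, both $\log p^{1/\theta}$ and $\log(1-p^{1/\theta})$ have negative second derivative in $\eta$. So A1 holds, every possible transition is informative, and $\beta=0$. Under A2, DS-PSRL therefore has regret $O(\log^3T)$ for a continuous propensity to listen. The earlier guarantee was $\widetilde O(\sqrt T)$ for finitely many propensities.

**Allowing a pause.** Now take three states, *idle*, *accepted* and *refused*, with losses $1/2$, $0$ and $1$. The action *recommend* leads to accepted with probability $\theta$ and to refused otherwise. The action *pause* leads to idle. Starting or stopping a campaign, that is, recommending in idle or pausing outside it, adds $1$ to the loss.

Normalize $h_\theta(\text{idle})=0$. Substitution in the Bellman equation gives the following values.

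| | $\theta<1/2$ | $\theta>1/2$ |
|---|---|---|
| optimal policy | always pause | always recommend |
| $J(\theta)$ | $1/2$ | $1-\theta$ |
| $h_\theta$ at accepted, refused | $1/2,\ 3/2$ | $-3/2,\ -1/2$ |
| gap of the other action in idle | $5/2-\theta$ | $\theta-1/2$ |
| gap of the other action elsewhere | $1/2-\theta$ | $3/2+\theta$ |

For $\Theta=[1/4,3/4]$, A1 and A2 hold and $\beta=\chi=1$. The best deterministic schedule for this problem has exponent $1/4$.

**Knowing the horizon.** The lower bound in Theorem 1(a) concerns one infinite schedule and holds along a sequence of horizons. One more state gives a bound for each horizon separately.

Let the user start in a state *new*. It behaves like idle, except that pausing moves the user to idle with probability $\theta$ and otherwise leaves the user in new. The table is unchanged, with new treated as idle. Take the uniform prior on $(0,1)$.

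**Theorem 3.** *There are absolute constants $c,C>0$ such that, in this four-state problem, for every $T$ and every choice of $K$ draw times $1=t_1<\dots<t_K\le T$,*

$$R_T\ge c\left(\frac{T}{K\log^3(2K)}+\frac K{\sqrt T}\right)-C\ \ge\ \frac{c\,T^{1/4}}{\log^{3/2}(2T)}-C.$$

*The last bound also holds for random schedules chosen independently before the interaction. The schedule $L_k=\lceil k^{1/3}\rceil$ gives $R_T=O(T^{1/4}\log T)$.*

## 6 Summary and Conclusions

For the scalar problems considered here, the $\sqrt T$ guarantee for deterministic-schedule PSRL improves to $\widetilde O(T^{1/4})$ without any concentration assumption. The exponent cannot be improved on any problem with $\beta=\chi=1$, while every other problem admits a deterministic schedule with polylogarithmic regret. Our constants depend on the problem. We have not determined how they scale with the number of states, or the best exponent for vector parameters.

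# Appendices

We use three consequences of A1 throughout.

- Every nonzero transition probability is at least $c$, so one transition changes the posterior density by a bounded factor.
- The first three derivatives of $\Lambda_t$ are $O(n_t)$, and $\Lambda_t''\le-cn_t$.
- Under a unichain policy, each recurrent state can be reached from each state by a path of at most $S-1$ steps, which has probability at least $c$.

## A Proof of Lemma 2

For a unichain policy $\pi$, the Poisson equation $J_\pi+h_\pi=\ell_\pi+P_\pi h_\pi$ with $h_\pi(x_1)=0$ is a nonsingular linear system. Its solution is therefore analytic on $\Theta$, as are the gaps computed from it. We also use the following maximum principle.

> If $u\ge P_\pi u$, then the minimizers of $u$ form a closed set for $\pi$, so they contain $Z(\pi)$. If $u\le P_\pi u$, the same holds for the maximizers.

*Genericity.* Fix one $\theta$, and view recurrent classes as sets of state-action pairs. The difference between the average losses of two distinct classes is a nonzero linear form in $\ell$. So is each off-policy gap of a unichain policy. For almost every $\ell$, none of these finitely many forms vanishes. By analyticity they are then nonzero at all but finitely many $\theta$.

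At such a $\theta$, weak communication provides a Bellman solution. All recurrent classes of a greedy policy have average loss $J(\theta)$, so there is only one. The off-policy gaps are nonzero and hence positive. This is A2.

*Part 1.* Let $B$ consist of the endpoints of $\Theta$, the exceptions in A2, and the zeros of those gaps of unichain policies that do not vanish identically. All these gaps have constant sign on a piece. Hence the policy $\pi$ supplied by A2 at one point of a piece has positive off-policy gaps throughout it.

On a recurrent class of any policy, the average loss minus $J(\theta)$ equals the stationary average of these gaps. Therefore:

> (∗) If a policy has average loss $J(\theta)$ on a recurrent class, then it agrees with $\pi$ there, and the class is $Z(\pi)$.

Let $h'$ be another Bellman solution, with a greedy policy $\pi'$. By (∗), $\pi'$ is unichain and $Z(\pi')=Z(\pi)$. The function $u=h_\pi-h'$ satisfies $P_\pi u\le u\le P_{\pi'}u$. Each point of $Z(\pi)$ thus both minimizes and maximizes $u$, so $u$ is constant.

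*Part 2.* The average loss of a blind policy does not depend on $\theta$. If two blind policies are each optimal somewhere, their average losses must be equal, and (∗) gives the first claim. If $J(\theta)=J_0$ at a point of a piece, (∗) shows that the policy of that piece is blind. ∎

Telescoping with $h_\pi$ and $h_\theta$ also shows that running a unichain policy $\pi$ for $L$ steps, from any state, gives

$$\mathbb E_\theta\sum_t\delta_\theta(x_t,a_t)=L\big(J_\pi(\theta)-J(\theta)\big)+O(1).\tag{2}$$

## B Proof of Lemma 3

Given the current state and action, the increment of $\Lambda_t'(\theta)$ has $\mathbb P_\theta$-mean $\sum_yP'(y|x_t,a_t,\theta)=0$. It is bounded, and it vanishes on uninformative transitions. So it also has mean zero given that the transition is informative. By Hoeffding's lemma, there is a constant $C_1$ such that

$$\exp\big(s\Lambda_t'(\theta)-C_1s^2n_t\big)$$

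is a supermartingale for every real $s$.

Take $s=\pm z/(4C_12^{j/2})$. If (1) fails while $2^j\le n_t<2^{j+1}$, one of these two supermartingales exceeds $e^{z^2/(8C_1)}$. Ville's inequality and a union bound over $j\le\log_2T$ prove the first claim.

Under (1), Taylor's theorem gives

$$-Cz^2-CN_tv^2\le\Lambda_t(\theta+v)-\Lambda_t(\theta)\le Cz^2-cN_tv^2.$$

The prior integral of $e^{\Lambda_t-\Lambda_t(\theta)}$ therefore lies between $e^{-Cz^2}/\sqrt{N_t}$ and $e^{Cz^2}/\sqrt{N_t}$. Bayes' rule gives the density bounds. ∎

## C Proof of Lemma 4

Write $K=K_T$. Gaps are nonnegative, so we may count the last episode in full. Call an episode *active* if its policy is not blind. Let $m_k$ be one plus the total length of the active episodes before episode $k$. For a large constant $C_0$, put

$$w_k=C_0\log T/\sqrt{m_k}.$$

This quantity is $\mathcal F_{t_k}$-measurable and nonincreasing in $k$.

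*Step 1: accuracy of the draws.* Cut each active episode into complete blocks of $S$ steps, discarding the remainder. There are at least $m_k/(2S)-C$ blocks before episode $k$. Given the past, each contains an informative transition with probability at least $c$.

With probability at least $1-T^{-2}$, no run of $C\log T$ consecutive blocks before time $T$ is without such a transition. In that case $N_{t_k}\ge cm_k/\log T$ for all $k\le K$. Lemma 3 with $z^2=C\log T$ now gives

$$\mathbb P\big(|\widetilde\theta_k-\theta_*|>w_k\text{ for some }k\le K\big)\le CT^{-2}.\tag{3}$$

The exceptional event contributes $O(1)$ to every sum below.

*Step 2: cost of an episode.* An episode with $\pi_{\widetilde\theta_k}=\pi_{\theta_*}$ has zero total gap. Call episode $k$ a *conflict* if the two policies differ and are not both blind. Given the past and both parameters, its expected total gap is at most

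$$C\big(L_k|\widetilde\theta_k-\theta_*|+\chi\big).\tag{4}$$

If $\chi=1$, this follows from (2): the functions $J_\pi$ and their minimum $J$ are Lipschitz, and the sampled policy is optimal at $\widetilde\theta_k$. If $\chi=0$, then $\delta_\theta$ is continuous and piecewise analytic in $\theta$, hence Lipschitz. In that case (4) follows from $\delta_{\widetilde\theta_k}(x_t,a_t)=0$.

Now suppose that both policies are blind. Steps in $Z_0$ have zero gap, and other steps have gap at most $C(|\widetilde\theta_k-\theta_*|+\chi)$. During a run of blind episodes the state cannot leave $Z_0$. Each block of $S$ steps within one episode reaches $Z_0$ with probability at least $c$. So a run spends $O(1)$ expected steps outside $Z_0$.

When $\pi_{\theta_*}$ is blind, each maximal run starts at time $1$ or follows a conflict. We charge it to that conflict, using the monotonicity of $w_k$. This gives

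$$G_T\le C\log T+C\,\mathbb E\sum_{k\le K}(L_kw_k+\chi)\mathbf 1\{k\text{ is a conflict}\}.$$

*Step 3: exchanging the parameters.* Being a conflict is symmetric in $\theta_*$ and $\widetilde\theta_k$, and at least one of the two policies in a conflict is not blind. By Lemma 1,

$$\mathbb P(\text{conflict}\mid\mathcal F_{t_k})\le2\,\mathbb P(\text{conflict and active}\mid\mathcal F_{t_k}).$$

A factor-two symmetry of this kind appears in mistake bounds for bandits [Guha and Munagala, 2014; Sellke and Valiant, 2026].

Let $d$ be the distance from $\theta_*$ to $B$, so that $\mathbb P(d\le\epsilon)\le C\epsilon$. In a conflict, a point of $B$ separates the two parameters. By (3),

$$G_T\le C\log T+C\,\mathbb E\sum_{k\le K,\ k\text{ active}}(L_kw_k+\chi)\mathbf 1\{d\le w_k\}.\tag{5}$$

*Step 4: summation.* Each nonzero term in (5) has $m_{k+1}=m_k+L_k$ and

$$\sqrt{m_k}\le Y:=\min\big(C_0\log T/d,\ \sqrt T\big),\qquad\text{where }\mathbb EY\le C\log^2T.$$

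Choose $C_2\ge1$ with $L_k\le C_2t_k$ for all $k$. When $L_k\le C_2m_k$, we have $L_k/\sqrt{m_k}\le C(\sqrt{m_{k+1}}-\sqrt{m_k})$. These terms of $\sum L_k/\sqrt{m_k}$ add up to at most $CY$.

At each remaining term $m_k$ at least doubles, so those terms add up to at most $CL_K$. They are absent when $\beta=0$, because then either $m_k=t_k$ or no episode is active. The terms $L_kw_k$ in (5) thus contribute at most $C\log^3T+C\beta L_K\log T$.

Finally, the lengths are nondecreasing, so the $j$th active episode has $m_k\ge t_j$. The expected number of nonzero terms in (5) is at most

$$\sum_{j\le K}\mathbb P\big(d\le C_0\log T/\sqrt{t_j}\big)\le C\log T\sum_{j\le K}t_j^{-1/2}.$$

This bounds the contribution of the terms $\chi$. ∎

## D Proof of Lemma 5

Let $h_\theta$ jump at $b$. Denote the adjacent pieces by $I_-,I_+$ and their policies by $\pi_-,\pi_+$. Let $h_\pm$ and $\delta_\pm$ be the one-sided limits at $b$, and put $u=h_+-h_-$. The function $u$ is not constant, because it is nonzero and $u(x_1)=0$. Since $J$ is continuous, the Poisson equations at $b$ give

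$$\delta_-(x,\pi_+(x))=(u-P_{\pi_+}u)(x)\ge0,\qquad\delta_+(x,\pi_-(x))=(P_{\pi_-}u-u)(x)\ge0.$$

By the maximum principle, $u$ is minimal on $Z(\pi_+)$ and maximal on $Z(\pi_-)$.

Call $(x,\pi_+(x))$ *costly* if $\delta_-(x,\pi_+(x))>0$. From every $y\in Z(\pi_-)$, a costly pair is reachable under $\pi_+$. Otherwise $u(x_t)$ would be a martingale for the chain started at $y$. This chain is absorbed in $Z(\pi_+)$, so we would have $\max u=\min u$.

Fix $\theta\in(b-T^{-1/2},b)$. For large $T$, each costly pair has $\delta_\theta\ge c$. Apply Lemma 3 with $z^2=C\log\log T$, so that (1) holds for all $t\le T$ with probability at least $3/4$. Whenever (1) holds, integrating the lower density bound over an interval of length $c/\sqrt{N_t}$ on either side of $b$ gives

$$\min\{P_t(I_-),P_t(I_+)\}\ge q:=\log^{-C}T.$$

Divide the first $K_T-1$ episodes into $g=\lfloor(K_T-1)/(2S)\rfloor$ consecutive groups of $2S$ episodes. Call a group *successful* if a costly pair is played in it, or if (1) fails at one of its draws.

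Given the past, each group succeeds with probability at least $cq^{2S}$. Indeed, a costly pair is played if:

1. the first $S$ draws lie in $I_-$, and the state follows a shortest path into $Z(\pi_-)$;
2. the next $S$ draws lie in $I_+$, and the state follows a shortest path to a costly pair.

Each required transition has probability at least $c$. Each required draw has probability at least $q$, unless the group has already succeeded.

The number of successes therefore dominates a binomial variable with mean $\mu=cq^{2S}g$. If $\mu\ge16$, Chebyshev's inequality shows that there are at least $\mu/2$ successes with probability at least $3/4$. With probability at least $1/2$, this happens and (1) never fails, so that costly pairs are played at least $\mu/2$ times.

In all cases the expected total gap under $\theta$ is at least $c(\mu-16)$. The values of $\theta$ considered have prior mass of order $T^{-1/2}$, and the lemma follows. ∎

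## E Proof of Lemma 6

Since $\beta=1$, a piece $I_-$ with a blind policy $\pi_-$ meets, at some point $b$, a piece $I_+$ whose policy $\pi_+$ is not blind. After reflecting $\Theta$ if necessary, $I_-$ lies on the left. By Lemma 2 and analyticity, there is an integer $r$ such that

$$J_0-J(b+v)\ge cv^r\quad\text{for all small }v>0.\tag{6}$$

Let $t=t_k$ be large, and put $U_-=(b-1/t,b)$ and $U_+=(b+1/t,b+2/t)$. The bound $|\Lambda_t'|\le Ct$ gives $P_t(U_+)\ge cP_t(U_-)$. By Lemma 1 and Jensen's inequality,

$$\mathbb P(\theta_*\in U_+,\ \widetilde\theta_k\in U_-)\ge c\,\mathbb E\big[P_t(U_-)^2\big]\ge c/t^2.$$

Together with (2) and (6), this gives $G_{t_{k+1}}\ge cL_kt_k^{-r-2}-C$.

By hypothesis, $G_{t_{k+1}}\le t_{k+1}^\rho$ for some $\rho\in(0,1)$ and all large $k$. If $t_{k+1}\ge2t_k$, then $L_k\ge t_{k+1}/2$, and so $t_{k+1}^{1-\rho}\le Ct_k^{r+2}$. Hence $t_{k+1}\le t_k^D$ in either case, for a suitable $D$. ∎

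## F Proof of Lemma 7

Keep $b$, $I_\pm$ and $\pi_\pm$ from Appendix E. Fix $\epsilon>0$ and write $\lambda=\log T$.

*Choice of times.* Let $s_1$ be the first draw time that is at least $(\log\lambda)^2$. Then $s_1\le(\log\lambda)^{2D}$.

Put $\tau=\lceil\lambda^{3/(1-\kappa)}\rceil$. At most $\tau^\kappa$ episodes start by time $\tau$, so one of them has a length $L$ with

$$\lambda^3\le L\le\tau^D.$$

Its starting time $s_2$ satisfies $L^{1/D}\le s_2\le\tau$, so $s_2>s_1+S$. Put $s_3=s_2+L+S$. Both $L$ and $s_3$ are $\lambda^{O(1)}$.

*Choice of parameters.* Let $F(\theta)$ be the stationary mean of $-(\log P)''$ along the transitions of $\pi_+$ under $\theta$. It is continuous, and it is positive because $\pi_+$ is not blind. Define $u>0$ by

$$\tfrac12F(b)Lu^2=(\kappa+2\epsilon)\lambda.$$

Then $u\to0$ and $uL\to\infty$. Let $U=(b-u-1/L,\ b-u)$ and fix $\theta\in U$. We construct an event under $\mathbb P_\theta$ in four stages. All estimates are uniform over $U$.

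*Stage 1: making the blind policy likely.* Consider a separate run of $\pi_+$ for $s_1-1$ steps, with the midpoint of $I_-$ as the parameter. With probability tending to one, it contains at least $cs_1$ informative transitions and satisfies (1) at that midpoint with $z^2=\sqrt{s_1}$. By Lemma 3, the posterior mass outside $I_-$ is then at most $e^{-cs_1}$.

Fix one such trajectory, and extend it by $S$ steps of $\pi_-$ that end in $Z_0$. Require the algorithm to follow the extended trajectory, with draws in $I_+$ before time $s_1$ and in $I_-$ during $[s_1,s_1+S)$. Each required transition has probability at least $c$, and each required draw has probability at least $e^{-Cs_1}$. This stage has probability at least $e^{-Cs_1^2}=T^{-o(1)}$.

*Stage 2: waiting.* As long as the draws lie in $I_-$, the state stays in $Z_0$ and the posterior does not change. So all draws in $[s_1+S,s_2)$ lie in $I_-$ with probability at least $1-C\tau e^{-cs_1}\ge1/2$. The draw at $s_2$ then lies in $I_+$ with probability at least $e^{-Cs_1}$. Require both events.

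*Stage 3: the long episode.* Let $M$ be the log-likelihood of the next $L$ steps, which follow $\pi_+$. The variable $M'(\theta)$ has mean zero and variance $O(L)$. By the Poisson equation for $\pi_+$, the variable $-M''(\theta)-LF(\theta)$ is a sum of $L$ bounded martingale differences plus $O(1)$. By Chebyshev's inequality, with probability tending to one,

$$|M'(\theta)|\le\lambda^{1/4}\sqrt L,\qquad|M''(\theta)+LF(\theta)|\le L^{2/3}.$$

Require these inequalities. Let $b'=2\theta-b$, which lies in $I_-$ for large $T$. For $y\in\{b',b\}$ we have $|y-\theta|=(1+o(1))u$, and Taylor's theorem gives

$$M(y)-M(\theta)=O(\lambda^{3/4})-\tfrac12\big(F(b)+o(1)\big)Lu^2+O(Lu^3)=-(\kappa+2\epsilon+o(1))\lambda.\tag{7}$$

Since $M$ is concave, the right side of (7) is also an upper bound for $M-M(\theta)$ outside $[b',b]$. Inside that interval, the tangent at $\theta$ gives $M-M(\theta)\le C\lambda^{3/4}$. Moreover, $M$ changes by $O(1)$ over distances $1/L$. Hence the integral of $e^{M-M(\theta)}$ over $\Theta$ lies between $c/L$ and $e^{C\lambda^{3/4}}$, and so equals $T^{o(1)}$.

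Up to time $s_3$, at most $s_1+2S$ informative transitions occur outside the long episode. These transitions and the prior change the normalized density by a factor $T^{o(1)}$. So at every time $t\in[s_2+L,s_3]$, the density $f_t$ is at most $T^{-\kappa-2\epsilon+o(1)}$ outside $I_-$ and at least $T^{-\kappa-2\epsilon-o(1)}$ on $[b,b+1/L]$. Using (6), $J\le J_0$ and $L=T^{o(1)}$, we obtain

$$P_t(\Theta\setminus I_-)\le T^{-\kappa-\epsilon},\qquad\int(J_0-J)\,dP_t\ge T^{-\kappa-3\epsilon}.\tag{8}$$

*Stage 4: returning.* With probability at least $c$, all draws in $[s_2+L,s_3)$ lie in $I_-$ and $x_{s_3}\in Z_0$.

*Conclusion.* Let $E\in\mathcal F_{s_3}$ be the event that $x_{s_3}\in Z_0$, the last draw before $s_3$ lies in $I_-$, and (8) holds at $t=s_3$. The four stages show that $\mathbb P_\theta(E)\ge T^{-o(1)}$ for $\theta\in U$. The prior mass of $U$ is at least $c/L$, so $\mathbb P(E)\ge T^{-o(1)}$.

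Condition on a history in $E$. The posterior stays frozen as long as the draws lie in $I_-$. At most $T^\kappa$ draws remain up to time $T$, so all of them lie in $I_-$ with probability at least $1-T^{-\epsilon}$. This probability does not depend on $\theta_*$. Therefore $\theta_*$ still has law $P_{s_3}$ after conditioning on this further event. By (2) and (8),

$$G_T\ge\mathbb P(E)\,(1-T^{-\epsilon})\,(T-s_3)\,T^{-\kappa-3\epsilon}-C\ge T^{1-\kappa-3\epsilon-o(1)}-C.$$

Since $\epsilon$ is arbitrary, the lemma follows. ∎

## G Proof of Theorem 2

Use the notation of Appendix C. Whether $t$ is a draw time is determined by $\mathcal F_t$, so Lemma 1 and the proofs of (3) and (4) still apply.

At most $1+\log_2T$ active episodes start by time $T$, and each has $L_k\le Sm_k$. Outside the exceptional event in (3), an active episode has expected total gap at most $C(L_kw_k+1)\mathbf 1\{d\le w_k\}$. By the telescoping sum in Step 4, active episodes contribute $O(\log^3T)$.

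When $\pi_{\theta_*}$ is blind, there are $O(\log T)$ runs of blind episodes. By Step 2, each has expected total gap $O(1)$.

It remains to count the blind episodes played when $\pi_{\theta_*}$ is not blind. By Lemma 1, their expected number equals the expected number of active episodes played when $\pi_{\theta_*}$ is blind. This number is at most $1+\log_2T$, and each blind episode lasts $S$ steps. Their contribution is $O(\log T)$. ∎

## H Proof of Theorem 3

Here A1 fails at the endpoints of the parameter interval, so we argue directly. The table shows that $h_\theta$ is bounded, so $R_T=G_T+O(1)$ still holds.

*Many draws.* Let $p_t=P_t(\theta>1/2)$. The first action after a draw has gap at least $2$ in each of two cases:

- the state is new or idle, and $\theta_*<1/2<\widetilde\theta_k$;
- the state is accepted or refused, and $\widetilde\theta_k<1/2<\theta_*$.

By Lemma 1,

$$G_T\ge2\sum_k\mathbb E\big[p_{t_k}(1-p_{t_k})\big]\ge\sum_k\mathbb E\min(p_{t_k},1-p_{t_k}).$$

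Each summand is the Bayes error in deciding whether $\theta_*>1/2$. The history can be simulated from $T$ independent Bernoulli($\theta_*$) variables and independent randomness. For $0<v\le1/(8\sqrt T)$, Pinsker's inequality bounds the total variation between the samples with means $1/2\pm v$ by $1/2$. Every summand is therefore at least $1/(16\sqrt T)$, and

$$G_T\ge K/(16\sqrt T).\tag{9}$$

*Few draws.* Let $n$ be the least positive integer with $2^n\ge K(n+2)$. Then $n\le C\log(2K)$ and $2^n\le CK\log(2K)$. Continue the process beyond $T$ without further draws. Consider the event that every draw is below $1/2$ and the user leaves new at step $n$.

If the user is still in new at time $t$, the posterior is Beta$(1,t)$, so $p_t=2^{-t}$. After the user leaves at step $n$, the posterior is Beta$(2,n)$, and it stays frozen while the algorithm pauses. During that time,

$$p_t=(n+2)2^{-n-1}\le1/(2K).$$

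Since $\prod_{t\ge1}(1-2^{-t})>1/4$, the event has $\mathbb P_\theta$-probability at least $\theta(1-\theta)^{n-1}/8$. On this event, every step has gap $\theta-1/2$ when $\theta>1/2$. Thus

$$G_T\ge\frac T8\int_{1/2}^1\Big(\theta-\frac12\Big)\theta(1-\theta)^{n-1}\,d\theta\ge\frac{T\,2^{-n-1}}{16\,n(n+1)}\ge\frac{cT}{K\log^3(2K)}.\tag{10}$$

Averaging (9) and (10) gives the first inequality of the theorem, and the arithmetic-geometric mean inequality gives the second. For an independent random schedule, condition on the schedule.

*Upper bound.* Apply Hoeffding's inequality to the observed acceptance frequency, with a union bound over the number of recommendations. For each $k$, this frequency is within $w_k/2$ of $\theta_*$ except with probability $T^{-3}$. By Lemma 1 the same holds for $\widetilde\theta_k$, which gives (3).

The table gives (4) with $\chi=1$, and there is only one blind optimal policy. Steps 3 and 4 of Appendix C then apply with $\beta=\chi=1$. For $L_k=\lceil k^{1/3}\rceil$ they give $R_T=O(T^{1/4}\log T)$. ∎
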